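\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[mathscr]{euscript}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Zset}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\sfL}{\mathsf{L}}
\newcommand{\e}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\erf}{erf}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

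\title{Mind the Metric: The Complexity of Structure-Aware\\
Consistency with an Unknown Semantic Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structure-aware preference learning measures the reward gap between two
responses against their semantic distance, which is taken as given. We determine
what consistency costs when this distance is unknown. In our model, the
preference probability is a monotone function of a linear reward gap divided by
a power $\|\cdot\|_\Sigma^\alpha$ of a Euclidean distance. The reward, the matrix
$\Sigma$ and the link are unknown, and the distribution of the pairs is arbitrary,
subject to a bound $\kappa$ on the ratio of capacity to margin. The case
$\alpha=2$ is the cosine distance. The case $\alpha=1$ contains Thurstone's model,
in which the rewards of the annotators are Gaussian.

We prove a dichotomy for every rational $\alpha$. If its numerator is even, a
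reward with excess ranking error $\e$ can be learned in polynomial time. If its
numerator is odd, such a reward can be learned in time
$(\kappa/\e)^{O(\log(\kappa/\e))}$ times the dimension, and every statistical
query algorithm has complexity $\kappa^{\Omega(\log\kappa)}$. In the odd case,
reaching error $49\%$ has superpolynomial statistical query complexity even when
a linear reward has error $1\%$. For Gaussian annotators we obtain a
quasi-polynomial distribution-free algorithm, and we prove that a margin
assumption is necessary for efficient statistical query learning.
\end{abstract}

{\small\tableofcontents}

\section{Introduction}
\label{sec:intro}

Reward models, and direct methods such as DPO \citep{rafailov2023}, are trained on
a surrogate loss in the hope that they will rank responses correctly.
\citet{mohri2026} asked when this hope is justified. They argued that the reward
gap $\Delta h$ between two responses should be compared with a margin
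$\tau\Delta(y,y')$ proportional to their semantic distance, and they proved
$\sH$-consistency bounds for the resulting losses. Their bounds contain gap terms
that need not vanish at the surrogate minimizer. Their distance is supplied by an
external embedding, which may differ from the one that governs the annotators.
This leaves the following question:
\begin{center}
\emph{Can the best ranking be learned efficiently\\
when the semantic distance is unknown?}
\end{center}

We study the model in which a structure-aware margin has an exact meaning, namely
that clearing the margin $\tau\Delta$ corresponds to a fixed level of agreement
among annotators. With $z$ the difference between the feature vectors of the two
responses and $w\in\{-1,1\}$ the label,
\begin{equation}
\label{eq:model}
\E[w\mid x,y,y']=F\Big(\frac{\ip{\theta^*}{z}}{\Delta}\Big),
\qquad \Delta=(z^\top\Sigma z)^{\alpha/2}.
\end{equation}
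The reward $\theta^*$, the matrix $\Sigma\succeq0$ and the monotone link $F$ are
unknown. For $\alpha=2$, $\Delta$ is the cosine distance used by \citet{mohri2026},
now for an unknown embedding. For $\alpha=1$, it is the Euclidean distance. That
case arises whenever each label comes from an annotator whose reward vector is
drawn from $\mathcal N(\theta^*,\Sigma)$, which is the general model of
\citet{thurstone1927} with features. In all cases a linear reward is Bayes
optimal, so $O(d/\e^2)$ examples suffice in dimension $d$. The difficulty is
computational.

The cosine and Euclidean distances of an embedding are monotone functions of each
other. We show that they nevertheless lead to problems of different complexity.
Below, $\kappa$ bounds the norms of $\theta^*$ and $\Sigma$ once the smallest
distance between compared responses is scaled to $1$.

\paragraph{Contributions.}
\begin{enumerate}
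\item For every rational $\alpha$, we learn a linear reward with excess ranking
error $\e$ in time $d\,(\kappa/\e)^{O(\log(\kappa/\e))}$. The time is polynomial
if the numerator of $\alpha$ is even (Theorem~\ref{th:upper}). The algorithm learns
pair-dependent margins and then minimizes a convex loss. To our knowledge, the
methods previously available for Gaussian annotators and arbitrary pair
distributions take time exponential in $d$ or in a power of $\kappa$.
\item If the numerator is odd, we prove a matching lower bound
$\kappa^{\Omega(\log\kappa)}$ for statistical query (SQ) algorithms. It holds even
if $F$ is known and $\Sigma$ has rank one (Theorem~\ref{th:lower}). This gives a
dichotomy over all rational exponents (Corollary~\ref{cor:dichotomy}).
\item In the odd case, weak learning is also hard. Reaching error $49\%$ when the
best linear reward has error $1\%$ has SQ complexity
$\kappa^{\Omega(\sqrt{\log\kappa})}$. For $\alpha=1$, four noiseless linear
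annotators suffice to generate the hard labels.
\item For exactly Gaussian annotators, no SQ algorithm of complexity
$\mathrm{poly}(d,\log\kappa)$ is a weak learner (Theorem~\ref{th:gaussian}).
\end{enumerate}
The lower bounds apply to training with approximate gradients on any surrogate,
whatever its margins, tails or parametrization.

\paragraph{Organization.}
Sections~\ref{sec:related} and~\ref{sec:prelim} cover earlier work and the setting.
Section~\ref{sec:margins} reduces consistency to the existence of certain
polynomials, which Section~\ref{sec:upper} constructs.
Section~\ref{sec:hiding} develops the tools for the lower bounds of
Section~\ref{sec:lower}. Each proof follows its statement.

\section{Related Work}
\label{sec:related}

\paragraph{Pair-Dependent Scales in Preference Learning.}
The Gaussian case of \eqref{eq:model} is the random-coefficients probit model of
\citet{hausman1978}. \citet{he2024} show that, on finite sets, dividing utility
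gaps by a metric corresponds to a form of moderate stochastic transitivity.
Recent variants of DPO use a noise scale that depends on the prompt
\citep{khorasani2026} or on the pair \citep{zhang2026}. The latter work proves
consistency for global minimizers of a non-convex likelihood and makes no claim
about finding them. \citet{cherapanamjeri2025} study the recovery of the
covariance of a probit model on a finite set of items. Our goal is the ranking,
and we do not need to identify $\Sigma$.

\paragraph{Single-Index Models and Multicalibration.}
When $\Delta$ is known, \eqref{eq:model} is a single-index model and can be learned
in polynomial time \citep{kalai2009,kakade2011}. When it is unknown, kernel
regression in the style of \citet{shalev2011} has an exponential cost. Our first
stage is the multicalibration procedure of \citet{hebert2018}. The principle that
multicalibration implies accuracy under a weak-learning condition is due to
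\citet{globus2023}; see also \citet{gollakota2023}. Our contribution is to verify
such a condition for \eqref{eq:model}.

\paragraph{Intersections of Two Halfspaces.}
We use the polynomials of \citet{newman1964}, combined as in \citet{beigel1995} and
\citet{klivans2008}. Those applications need a margin around the decision
boundary. We must treat every level set of the preference probability, and these
have no margin. On the negative side, the existence of moment-matching pairs of
the kind in Lemma~\ref{lem:gadget} follows from \citet{sherstov2013}. We give a
short explicit construction, because we also need to control the masses.
\citet{dmrt2025} prove a quasi-polynomial lower bound for two margin halfspaces
against correlational queries only. Our bounds hold for all statistical queries.
They use label noise, and so do not apply to that noiseless problem.

\paragraph{Halfspaces with Label Noise.}
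Reaching the optimal error is hard when an adversary chooses the noise rate of
each example \citep{daniely2016,dk2022,nasser2022,tiegel2023}. From these works we
take the idea of decoding a periodic signal by a low-degree polynomial on the
central part of its range. They assign the noise on the rest of the range freely,
whereas in \eqref{eq:model} the noise is determined everywhere by
$(\theta^*,\Sigma,F)$. Our examples have the form of sparse LWE samples
\citep{jain2024}, and their analysis is in the spirit of \citet{feldman2015}.
The SQ lower bounds of \citet{dks2023} for mixtures of linear classifiers are
superpolynomial when the number of components grows. Ours needs four components.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Preference data.}
An example $(x,y,y',w)\sim\sD$ consists of a prompt, two responses and a label,
with $w=1$ if $y$ is preferred and $w=-1$ otherwise. A known feature map $\phi$
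gives $z=\phi(x,y)-\phi(x,y')\in\Rset^d$, with $\|z\|\le1$. We write
$m=\E[w\mid x,y,y']$. Norms of matrices and tensors are Frobenius norms, and
logarithms are in base $2$. Throughout, $\alpha=r/l>0$ is a fixed fraction in
lowest terms, on which constants may depend.

\begin{definition}[Structure-aware preferences]
\label{def:model}
For $\kappa\ge2$, let $\sP_\alpha(d,\kappa)$ be the family of distributions that
satisfy \eqref{eq:model} for some odd, non-decreasing, $1$-Lipschitz function
$F\colon\Rset\to[-1,1]$ and some $\theta^*$ and $\Sigma\succeq0$ with
\[
\|\theta^*\|\le\kappa,\qquad \|\Sigma\|\le\kappa,\qquad
z^\top\Sigma z\ge1\ \text{ almost surely.}
\]
\end{definition}

The two constants $1$ are normalizations, since other values can be absorbed into
$\kappa$ by rescaling $\theta^*$ and $\Sigma$. We write $a=\ip{\theta^*}{z}$,
$q=z^\top\Sigma z$ and $s=a/q^{\alpha/2}$, so that $m=F(s)$. Almost surely,
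\begin{equation}
\label{eq:ranges}
1\le q\le\kappa,\qquad |m|\le|s|\le|a|\le\kappa,\qquad am\ge0.
\end{equation}

\paragraph{Two instantiations.}
If the embeddings $A\phi(x,y)$ have unit norm, their cosine distance is
$z^\top\Sigma z$ with $\Sigma=A^\top A/2$, so $\alpha=2$. If
$w=\sign\ip{\theta}{z}$ for an independent $\theta\sim\mathcal N(\theta^*,\Sigma)$,
then $\alpha=1$ and $F(s)=\erf(s/\sqrt2)$. We call this the \emph{Gaussian case}.
Other elliptical populations of annotators give $\alpha=1$ with other links.

\paragraph{Target loss and risks.}
The hypothesis set is
$\sH=\{h_\theta=\ip{\theta}{\phi}\colon\|\theta\|\le\kappa\}$, and
$\Delta h_\theta=\ip{\theta}{z}$. The ranking error is
$\sR(h)=\P(w\ne\sign\Delta h)$, with $\sign0=1$. By \eqref{eq:ranges},
$h_{\theta^*}$ is Bayes optimal. Hence the best-in-class error is
$\sR^*(\sH)=\E[1-|m|]/2$, and
\begin{equation}
\label{eq:regret}
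\sR(h)-\sR^*(\sH)\le\E\big[|m|\,1_{m\Delta h\le0}\big].
\end{equation}

\paragraph{Statistical queries.}
An SQ algorithm \citep{kearns1998} of \emph{complexity} $Q$ adaptively submits at
most $Q$ functions $f(z,w)\in[-1,1]$. For each one it receives an arbitrary value
within $1/Q$ of $\E[f]$. It may be randomized, and it must succeed with
probability $2/3$ for every such oracle. In our lower bounds, it has unlimited
computation and may output any predictor $z\mapsto\pm1$.

\section{\texorpdfstring{$\sH$}{H}-Consistency via Learned Margins}
\label{sec:margins}

\subsection{A Structure-Aware \texorpdfstring{$\sH$}{H}-Consistency Bound}

For a function $g\colon\Rset^d\to[-1,1]$, consider the convex loss
\[
\sfL_g(h,z)=|g(z)|\max\big\{0,\ |g(z)|-\sign(g(z))\,\Delta h\big\}.
\]
This is a weighted hinge loss with the pair-dependent margin $|g|$. Let
$\sR_g(h)=\E[\sfL_g]$, $\sR_g^*(\sH)=\inf_{h\in\sH}\sR_g(h)$ and
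$\sE(g)=\E|g-m|$.

\begin{theorem}[$\sH$-consistency bound for learned margins]
\label{th:bound}
For all $\sD\in\sP_\alpha(d,\kappa)$, all $g$ and all $h\in\sH$,
\[
\sR(h)-\sR^*(\sH)\le\sE(g)+\sqrt{\sR_g(h)-\sR_g^*(\sH)+2\kappa\,\sE(g)}.
\]
\end{theorem}

\begin{proof}
Suppose that $m\Delta h\le0$. If $gm\le0$, then $|m|\le|g-m|$. Otherwise
$g\Delta h\le0$, so $\sfL_g\ge g^2$ and $|m|\le|g-m|+\sqrt{\sfL_g}$. By
\eqref{eq:regret} and Jensen's inequality,
$\sR(h)-\sR^*(\sH)\le\sE(g)+\sqrt{\sR_g(h)}$.

It remains to show that $\sR_g(h_{\theta^*})\le2\kappa\sE(g)$. If $ga\ge0$, then by
\eqref{eq:ranges} the loss of $h_{\theta^*}$ is at most
$\max\{0,|g|-|m|\}\le|g-m|$. If $ga<0$, then $gm\le0$, and the loss is at most
$(1+\kappa)|g|\le2\kappa|g-m|$.
\end{proof}

The bound has no minimizability gap, and its only extra term is $\sE(g)$. We now
show how to make this term small.

\subsection{Learning the Margins}

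The \emph{weight} of a polynomial $P$ on $\Rset^d$ is the least value of
$\sum_i\|T_i\|$ over representations $P(z)=\sum_i\ip{T_i}{z^{\otimes i}}$. It is
subadditive and submultiplicative, and it bounds $|P|$ on the unit ball.

\begin{definition}[Level certificates]
The distribution $\sD$ has \emph{$(J,\Lambda,\e)$-certificates} if, for every
$p\in[-1,1]$, there is a polynomial $P_p$ of degree at most $J$ and weight at most
$\Lambda$ such that, almost surely,
\begin{equation}
\label{eq:cert}
(m-p)\,P_p(z)\ge|m-p|-\e .
\end{equation}
\end{definition}

\begin{lemma}[From certificates to margins]
\label{lem:learn}
If $\sD$ has $(J,\Lambda,\e)$-certificates with $\Lambda\ge1\ge\e$, then a function
$g$ with $\sE(g)\le3\e$ can be found with SQ complexity
$\mathrm{poly}(d^J,J,\Lambda,1/\e)$. It can also be found, with probability $5/6$,
from $\mathrm{poly}(J,\Lambda,1/\e)$ examples. In that case, finding and evaluating
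$g$ take $d\cdot\mathrm{poly}(J,\Lambda,1/\e)$ arithmetic operations.
\end{lemma}

The algorithm does not compute the certificates. It makes the residual $w-g$
nearly uncorrelated with all low-degree polynomials on each level set of $g$. The
certificates then show that $g$ is close to $m$.

\begin{proof}
Let $n=\lceil(\Lambda+1)/\e\rceil$ and $\tau=\e/(n\Lambda)$. Partition $[-1,1]$ into
$n$ intervals $I$ of length $2/n$. For $0\le i\le J$, put
\[
\mu_{I,i}=\E\big[(w-g)\,1_{g\in I}\,z^{\otimes i}\big].
\]
Start from $g=0$. In each round, compute estimates $\hat\mu_{I,i}$ within $\tau/4$
in norm, and stop if they all have norm at most $3\tau/4$. Otherwise, pick one of
larger norm, set $T=\hat\mu_{I,i}/\|\hat\mu_{I,i}\|$ and
$u=1_{g\in I}\ip{T}{z^{\otimes i}}$, and replace $g$ by $g+\tau u/2$, clipped to
$[-1,1]$. We have $|u|\le1$ and $\E[(m-g)u]=\ip{T}{\mu_{I,i}}\ge\tau/2$. The update
therefore lowers $\E(m-g)^2$ by at least $\tau^2/4$, so there are at most
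$4/\tau^2$ updates.

At termination, $\|\mu_{I,i}\|\le\tau$ for all $I$ and $i$. Let $p$ be the midpoint
of $I$. On the event $g\in I$ we have $|g-p|\le1/n$, so \eqref{eq:cert} gives
\[
|m-g|\le(m-g)P_p+\e+(\Lambda+1)/n .
\]
Moreover $\E[(m-g)1_{g\in I}P_p]\le\Lambda\tau$. Summing over $I$ yields
$\sE(g)\le n\Lambda\tau+2\e=3\e$.

With statistical queries, we estimate each of the at most $d^J$ entries of
$\mu_{I,i}$ within $\tau d^{-J/2}/4$. With examples, we use the empirical mean of $M$
fresh ones. Its expected squared error is at most $4/M$, whatever the dimension.
By Markov's inequality and a union bound, $M=\mathrm{poly}(J,\Lambda,1/\e)$
suffices. The tensors need not be formed, since
$\ip{z^{\otimes i}}{z'^{\otimes i}}=\ip{z}{z'}^i$.
\end{proof}

\section{Consistency with an Unknown Distance}
\label{sec:upper}

\subsection{Construction of the Certificates}

\begin{lemma}[Certificates]
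\label{lem:cert}
For $\e\in(0,1/2]$, every $\sD\in\sP_\alpha(d,\kappa)$ has
$(J,\Lambda,5\e)$-certificates with $\Lambda=(\kappa/\e)^{O(J)}$. Here $J=O(1)$ if
$r$ is even, and $J=O(\log(\kappa/\e))$ if $r$ is odd.
\end{lemma}

For even $r$, one polynomial inequality defines the set $\{s>t\}$. For odd $r$, we
have to square, and the resulting inequality $|s|>t$ has a second, spurious
branch. We remove that branch with a polynomial that represents a conjunction.
This polynomial can have the wrong sign, and a very large value, in a thin band
along $\{s=t\}$, where the data may well concentrate. We make it small on the band
by multiplying it by a high power of the equation of the level set.

\begin{proof}
If $p\ge F(\kappa)$, take $P_p=-1$. If $p\le-F(\kappa)$, take $P_p=1$. Otherwise
$p=F(t)$ for some $|t|\le\kappa$. Then $(m-p)(s-t)\ge0$ and $|m-p|\le|s-t|$.

\emph{Even $r$.} Here $l$ is odd. Let
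\[
P_p=(2/\e)^l\,\big(a^l-t^lq^{r/2}\big)=(2/\e)^l\,q^{r/2}\,(s^l-t^l).
\]
This has the sign of $s-t$. Since $|s^l-t^l|\ge(|s-t|/2)^l$, we have $|P_p|\ge1$
whenever $|m-p|\ge\e$. Hence \eqref{eq:cert} holds. The degree is $O(1)$ and the
weight is $(\kappa/\e)^{O(1)}$.

\emph{Odd $r$.} Negating $\theta^*$, $p$, $t$ and $P_p$ if necessary, assume that
$t\ge0$. Define
\[
\bar a=\frac a\kappa,\qquad
\bar c=\frac{a^{2l}-t^{2l}q^r}{\kappa^{2l+r}}
      =\frac{q^r(s^{2l}-t^{2l})}{\kappa^{2l+r}},\qquad
\omega=\frac{\e^{2l}}{\kappa^{2l+r}}\le\frac14 .
\]
Both $\bar a$ and $\bar c$ are polynomials in $z$ of degree $O(1)$ and weight at
most $2$, with values in $[-1,1]$. They have three properties:
\begin{itemize}
\item if $s\le t$, then $\bar a\le0$ or $\bar c\le0$;
\item if $s>t$, then $0<\bar c\le\bar a^{2l}\le\bar a$;
\item if $s\ge t+\e$, then $\bar c\ge\omega$.
\end{itemize}
Let $L=\lceil2\log(1/\omega)\rceil$ and $\Pi(u)=\prod_{i=0}^L(u+2^{-i})^2$. For
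$u\in[0,1]$,
\[
0\le\Pi(-u)\le\Pi(u),\qquad u^{2L+2}\le\Pi(u)\le4^{L+1}\le\omega^{-(L+1)}.
\]
If also $u\ge\omega^2$, then some $i\le L$ satisfies $2^{-i}\le u\le2^{1-i}$, and
the $i$th factor gives $\Pi(-u)\le\Pi(u)/9$. Set
\begin{align*}
A&=\Pi(\bar a)\Pi(\bar c)-\Pi(-\bar a)\Pi(\bar c)-\Pi(\bar a)\Pi(-\bar c),\\
P_p&=3\,\omega^{-(4L+4)}\,(\bar c/\omega)^{6L+6}\,A-1 .
\end{align*}
The degree of $P_p$ is $O(L)$ and its weight is $\omega^{-O(L)}$. We check three
cases.
\begin{enumerate}[label=(\roman*)]
\item If $s\le t$, one of the two subtracted terms of $A$ is at least the first
term. Thus $A\le0$ and $P_p\le-1$, so $(m-p)P_p\ge|m-p|$.
\item If $s\ge t+\e$, then
$A\ge\frac79\Pi(\bar a)\Pi(\bar c)\ge\frac79\omega^{4L+4}$. Thus $P_p\ge1$, so
$(m-p)P_p\ge|m-p|$.
\item Let $t<s<t+\e$. If $\bar c\ge\omega^2$, then $A\ge0$. If $\bar c<\omega^2$,
then $A\ge-\Pi(\bar a)\Pi(\bar c)\ge-\omega^{-(2L+2)}$ and
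$(\bar c/\omega)^{6L+6}\le\omega^{6L+6}$. Either way $P_p\ge-4$. Since
$0\le m-p\le\e$, we obtain $(m-p)P_p\ge|m-p|-5\e$.\qedhere
\end{enumerate}
\end{proof}

\subsection{The Learning Guarantee}

\begin{theorem}[Consistency with an unknown distance]
\label{th:upper}
Let $\e\in(0,1/2]$. Put $J=1$ if $r$ is even and $J=\log(\kappa/\e)$ if $r$ is odd.
There is an algorithm that, for every $\sD\in\sP_\alpha(d,\kappa)$, returns with
probability at least $2/3$ a reward $h\in\sH$ with
\[
\sR(h)\le\sR^*(\sH)+\e .
\]
It uses $(\kappa/\e)^{O(J)}$ examples and $d\,(\kappa/\e)^{O(J)}$ arithmetic
operations. It can also be implemented with SQ complexity $(d\kappa/\e)^{O(J)}$.
\end{theorem}

\begin{proof}
Let $\e_1=\e^2/(16\kappa)$. Lemma~\ref{lem:cert}, with accuracy $\e_1/15$, and
Lemma~\ref{lem:learn} give $g$ with $\sE(g)\le\e_1$ at the stated cost. The map
$\theta\mapsto\sR_g(h_\theta)$ is the expectation of convex $1$-Lipschitz functions
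on a ball of radius $\kappa$. Projected subgradient descent minimizes it within
$\e^2/8$ in $\mathrm{poly}(\kappa/\e)$ steps. This holds with probability $5/6$ when
the subgradients are sampled. It also holds when their coordinates are estimated
by statistical queries of tolerance $1/\mathrm{poly}(d\kappa/\e)$
\citep{feldman2017}. Theorem~\ref{th:bound} now bounds the excess error by
$\e_1+\sqrt{\e^2/8+\e^2/8}\le\e$.
\end{proof}

The matrix $\Sigma$ may have any rank, and the number of examples does not depend
on the dimension.

\section{Hiding a Preference Signal}
\label{sec:hiding}

The lower bounds use two tools. The first is a planar distribution on which the
label is uncorrelated with all low-degree polynomials. The second is an encoding
that turns this property into hardness for all statistical queries.

\subsection{Matching Moments}

\begin{lemma}[Planar distribution]
\label{lem:gadget}
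For each $p\in(0,1/4]$ there is $\lambda>1$ with the following property. For every
$K\ge1$, there is a random pair $(u,v)$ with $1\le|u|,|v|\le\lambda^{2K}$ such that
$\chi=(\sign u+\sign v)/2$ satisfies
\[
\P(\chi=0)\le p,\qquad \E\big[(\chi-p)\,u^iv^j\big]=0\quad\text{for }0\le i,j\le K .
\]
\end{lemma}

The log-normal moments $\lambda^{n^2}$ grow so fast that the odd ones can be
multiplied by a constant without affecting the even ones. This reduces all the
conditions to three scalar equations.

\begin{proof}
Define $c_1=1+2/\sqrt{1-p^2}$ and $c_2=1+2\big(1+(1-p^2)c_1\big)/p^2$. Let
$C=\max\{c_1,c_2\}$ and $\lambda=2C+3$.

We first construct, for $1\le|c|\le C$, a distribution $\mu_c$ on
$\{\sign(c)\lambda^{2i}\colon0\le i\le K\}$. For $0\le n\le K$, its $n$th moment will
be $\lambda^{n^2}$ if $n$ is even and $c\lambda^{n^2}$ if $n$ is odd. By reflection,
we may assume that $c>0$. The matrix $T=(\lambda^{-(n-i)^2})_{0\le n,i\le K}$
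satisfies
\[
\|T-\mathrm{Id}\|_{\infty\to\infty}\le\frac2{\lambda-1}=\frac1{C+1}.
\]
Let $\mathbf e=(1,c,1,c,\dots)$ and $\mathbf t=T^{-1}\mathbf e$. The Neumann series
gives $\|\mathbf t-\mathbf e\|_\infty\le\|\mathbf e\|_\infty/C\le1$, so
$\mathbf t\ge0$. Place mass $t_i\lambda^{-i^2}$ at $\lambda^{2i}$. The $n$th moment is
\[
\sum_it_i\lambda^{2in-i^2}=\lambda^{n^2}(T\mathbf t)_n=\lambda^{n^2}e_n .
\]
The case $n=0$ shows that the total mass is $1$.

Now let $(c,c')$ equal $(-c_1,-c_1)$ with probability $1-p^2$, and $(c_2,-1)$ or
$(-1,c_2)$ with probability $p^2/2$ each. Then
\begin{align*}
\E c=\E c'&=-(1-p^2)c_1+p^2(c_2-1)/2=1,\\
\E[cc']&=(1-p^2)c_1^2-p^2c_2=(1-p^2)(c_1-1)^2-3=1 .
\end{align*}
Put $\mu^+=\mu_1\otimes\mu_1$, $\mu^-=\mu_{-c_1}\otimes\mu_{-c_1}$ and
$\mu^0=\frac12(\mu_{c_2}\otimes\mu_{-1}+\mu_{-1}\otimes\mu_{c_2})$. On their
supports, $\chi$ equals $1$, $-1$ and $0$, respectively. The moments of $\mu_c$ are
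affine in $c$. Hence the three identities show that the signed measure
$\mu^+-(1-p^2)\mu^--p^2\mu^0$ annihilates $u^iv^j$ for $i,j\le K$. This signed
measure equals $(\chi-p)\nu$, where
\[
\nu=\frac{\mu^+}{1-p}+(1-p)\,\mu^-+p\,\mu^0 .
\]
The total mass of $\nu$ is at least $1$. Normalizing $\nu$ proves the lemma.
\end{proof}

\subsection{A Sparse Periodic Encoding}
\label{sec:encoding}

Fix integers $K$, $N\ge2^{\sqrt K}$ and $0\le D\le k$, where $k=2K+2$. Fix also
$p\in[0,1)$ and a random \emph{payload} $\xi=(\xi_1,\xi_2)\in[-\delta,\delta]^2$
with $\delta<1/2$. Let $\chi=(\sign\xi_1+\sign\xi_2)/2$.

A \emph{secret} is an array $\sigma\in[-\frac12,\frac12]^{2\times k\times N}$. Given
$\sigma$, an observation is generated as follows. Draw $\xi$, and independently
draw a uniform array of indices $\mathbf I\in[N]^{2\times k}$. For $j=1,2$, let
$Y_j=\sum_{i=1}^k\sigma(j,i,\mathbf I_{ji})$. Let $b_j\in[-\frac12,\frac12)$ and
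$n_j\in\Zset$ be the unique numbers with
\[
S_j:=Y_j+b_j=n_j+\xi_j .
\]
The learner observes $(\mathbf I,b)$. The observation is \emph{central} if
$|n_1|,|n_2|\le D$. Its \emph{ideal label mean} is
\[
m_\sigma=\chi\ \text{ if it is central},\qquad m_\sigma=p\ \text{ otherwise}.
\]
Given $\sigma$, the observation determines $n_j$ and $\xi_j$, so $m_\sigma$ is a
function of it. Let $\pi=\P(|Y|\le D+\frac12)^2$, where $Y$ is a sum of $k$
independent uniform variables on $[-\frac12,\frac12]$.

\begin{lemma}[Hiding]
\label{lem:hiding}
Let $K$ be sufficiently large, and let $Q=N^{K/4}$. Assume that, for some integer
$1\le K'\le K$,
\[
\delta^{K'}\le N^{-K},\qquad
\E\big[(\chi-p)\,\xi_1^i\xi_2^j\big]=0\quad\text{whenever }i+j<K'.
\]
For each $\sigma$, let $\sD_\sigma$ attach to the observation a label whose
conditional mean is within $1/(2Q)$ of $m_\sigma$. Then, for every SQ algorithm of
complexity $Q$, there are a secret $\sigma$ and a valid oracle for $\sD_\sigma$ such
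that:
\begin{enumerate}[label=(\alph*)]
\item with probability at least $1/2$, the output has error at least
$(1-p)/2-1/Q$;
\item the Bayes error is at most
$\pi\,\P(\chi=0)/2+(1-\pi)(1-p)/2+2N^{-1/4}$.
\end{enumerate}
\end{lemma}

Two random observations rarely share many entries of the secret. Given only a few
of these entries, the chance of being central is a smooth function of the payload.
The moment condition cancels the first terms of its Taylor expansion.

\begin{proof}
Let $\E_0$ refer to the null distribution, under which $\mathbf I$ and $b$ are
uniform, $w$ has mean $p$, and all three are independent. Let $\E_\sigma$ refer to
the distribution with ideal labels. Draw the entries of $\sigma$ independently and
uniformly.

\emph{Step 1: conditioning on few entries.} Fix a query $f(\mathbf I,b,w)$ and
write $f=f_0(\mathbf I,b)+wf_1(\mathbf I,b)$, so that $|f_1|\le1$. Let
\[
H_{\mathbf I}(\sigma)=\E_\sigma[f\mid\mathbf I]-\E_0[f\mid\mathbf I]\in[-2,2].
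\]
This depends only on the $2k$ entries of $\sigma$ selected by $\mathbf I$. Condition
on a set $\mathcal T$ of at most $K$ of these entries. Then $Y_1$ and $Y_2$ are
independent, and each is a constant plus a sum of at least $K+2$ independent
uniform variables. Let $\rho_j$ be the conditional density of $Y_j$.

The integer translates of the density of any such sum add up to $1$. Differentiating
the density replaces one convolution with the uniform density by a difference of
two shifts. It follows that $W_j(u)=\sum_{|n|\le D}\rho_j(n+u)$ is $K$ times
continuously differentiable, with $|W_j^{(i)}|\le2^i$ for $i\le K$.

Given $\xi$, the pair $(n_j,b_j)$ has density $\rho_j(n_j+\xi_j-b_j)$. Thus $b$ is
uniform, and its density on the central event is
$W_1(\xi_1-b_1)W_2(\xi_2-b_2)$. Therefore
\[
\E[H_{\mathbf I}\mid\sigma_{\mathcal T}]
=\int_{[-\frac12,\frac12)^2}f_1(\mathbf I,b)\;
\E_\xi\big[(\chi-p)\,W_1(\xi_1-b_1)\,W_2(\xi_2-b_2)\big]\,db .
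\]
Expand the product $W_1W_2$ around $\xi=0$. The terms of degree less than $K'$
contribute zero, by the moment condition. The remainder is at most $(4\delta)^{K'}$
in absolute value. Hence
\begin{equation}
\label{eq:few}
\big|\E[H_{\mathbf I}\mid\sigma_{\mathcal T}]\big|\le2(4\delta)^{K'}\le2(4/N)^K .
\end{equation}

\emph{Step 2: the second moment.} Let $\mathbf I$ and $\mathbf I'$ be independent.
They agree in more than $K$ positions with probability at most
$2^{2k}N^{-K-1}=(16/N)^{K+1}$. Otherwise, condition on the entries that both
select. Then $H_{\mathbf I}$ and $H_{\mathbf I'}$ are independent, and
\eqref{eq:few} applies to each. Consequently,
\[
\E\big[(\E_\sigma f-\E_0f)^2\big]=\E[H_{\mathbf I}H_{\mathbf I'}]
\le4(4/N)^{2K}+4(16/N)^{K+1}\le8(16/N)^K .
\]

\emph{Step 3: the oracle.} Run the algorithm, answering each query with its null
expectation. Its queries and its output are then independent of $\sigma$. Add to the
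queries the indicator that the output errs, whose null expectation is at least
$(1-p)/2$. By Chebyshev's inequality, all these functions satisfy
$|\E_\sigma f-\E_0f|\le1/(2Q)$, except with probability at most
\[
(Q+1)\cdot4Q^2\cdot8(16/N)^K\le64\,(16N^{-1/4})^K=o(1).
\]
Passing from ideal labels to $\sD_\sigma$ changes each expectation by at most
$1/(2Q)$. Use the oracle that returns the null expectation whenever it is a valid
answer, and the true expectation otherwise. With probability $1-o(1)$, it produces
the run just described, and the error is at least $(1-p)/2-1/Q$.

\emph{Step 4: the Bayes error.} Up to a null set, an observation is central if and
only if $|Y_j-\xi_j|\le D+\frac12$ for both $j$. The density of $Y_j$ is at most $1$.
So, averaged over $\sigma$ and given $\xi$, this event has probability within
$2\delta$ of $\pi$. The ideal Bayes error $\E_\sigma[1-|m_\sigma|]/2$ thus has mean
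at most $\pi\P(\chi=0)/2+(1-\pi)(1-p)/2+\delta$. It is an average over $\mathbf I$ of
terms in $[0,1]$, and two terms are independent unless their index arrays agree
somewhere. Its variance is therefore at most $2k/N$. So it exceeds its mean by
$N^{-1/4}$ with probability at most $2k/\sqrt N=o(1)$. Passing to $\sD_\sigma$ adds
at most $1/(4Q)$, and $\delta+1/(4Q)\le N^{-1/4}$.

The conclusions of Steps 3 and 4 hold together with probability $1-o(1)$ over
$\sigma$ and the coins of the algorithm. For some $\sigma$, they therefore hold with
probability at least $1/2$ over the coins.
\end{proof}

\subsection{Decoding with Linear Rewards}
\label{sec:decoding}

We use two choices of parameters. In the second, $\beta\in(0,1/4]$ is a constant.
\[
\text{(I)}\ \ D=0,\quad N=2^K;\qquad\qquad
\text{(II)}\ \ D=\big\lceil\sqrt{k/\beta}\,\big\rceil,\quad
N=2^{\lceil\sqrt K\rceil}.
\]
The variable $Y$ is symmetric and unimodal, with variance $k/12$. Hence
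$\P(|Y|\le\frac12)\ge\P(|Y|\le\sqrt k)/(2\sqrt k)$, and Chebyshev's inequality gives
\begin{equation}
\label{eq:pi}
\pi\ge\frac1{5k}\ \text{ under (I)},\qquad \pi\ge1-\frac\beta6\ \text{ under (II)}.
\end{equation}

\paragraph{The decoding polynomial.}
Let $G(S)=\prod_{|n|\le D}(S-n)^2$ and $B=(4D+2)^3(2k+1)^{4D+2}$. Then
$B=2^{O(K)}$. On $[-k-1,k+1]$, which contains $S_1$ and $S_2$, the number $B$ bounds
$G$ and its first three derivatives in absolute value. For $|n|\le D$, we have
$G(n)=G'(n)=0$ and $G''(n)\ge2$. Thus $1\le G''\le B$ within distance $1/B$ of $n$.
If $0<|\xi_j|\le1/B$, it follows that
\begin{equation}
\label{eq:G}
\begin{aligned}
&1\le G'(S_j)/\xi_j\le B\quad\text{and}\quad
\tfrac12\le G(S_j)/\xi_j^2\le\tfrac B2 &&\text{if }|n_j|\le D,\\
&G(S_j)\ge\tfrac14 &&\text{if }|n_j|>D .
\end{aligned}
\end{equation}

\paragraph{The features.}
List $1$, $b_1$, $b_2$ and the one-hot encodings of the $2k$ indices, and divide by
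$\sqrt{2k+2}$. This gives a vector $\zeta$ with $\|\zeta\|\le1$, in dimension
$d_0=2kN+3$. Each of $1$, $S_1$ and $S_2$ is a linear form in $\zeta$ of norm at most
$d_0$. Let $E=(4D+2)\max\{r,l\}$ and $z=\zeta^{\otimes E}$. Under both (I) and (II),
the dimension of $z$ is $d_0^E=2^{O(K)}$. Moreover:
\begin{itemize}
\item[($*$)] A polynomial in $(S_1,S_2)$ of degree at most $E$, whose coefficients
have absolute sum $\Lambda$, is a linear form in $z$ of norm at most
$2^{O(K)}\Lambda$.
\end{itemize}
The map from observations to $z$ does not depend on $\sigma$. To obtain preference
data, take the observation as the prompt and give its two responses the features
$\pm z/2$. Padding with zeros gives any larger dimension.

\section{The Cost of an Unknown Euclidean Distance}
\label{sec:lower}

\subsection{A Matching Lower Bound}

\begin{theorem}[Hardness for odd numerators]
\label{th:lower}
Let $r$ be odd and $\beta\in(0,1/4]$. There is $c=c(\alpha,\beta)>0$ such that the
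following hold for all sufficiently large $\kappa$ and all $d\ge\kappa$.
\begin{enumerate}[label=(\alph*)]
\item No SQ algorithm of complexity $\kappa^{c\log\kappa}$ achieves error at most
$\sR^*(\sH)+c/\log\kappa$ on all $\sD\in\sP_\alpha(d,\kappa)$.
\item No SQ algorithm of complexity $\kappa^{c\sqrt{\log\kappa}}$ achieves error at
most $1/2-\beta$ on all $\sD\in\sP_\alpha(d,\kappa)$ with $\sR^*(\sH)\le\beta$.
\end{enumerate}
Both statements remain true if $F$ is known and $\Sigma$ has rank one.
\end{theorem}

We realize the ideal labels of Section~\ref{sec:encoding} exactly. On central
observations, two linear forms $U$ and $V$ recover the signs of the payload. On the
others, $U$ is positive and much larger than $|V|$. The ratio $(U+V)/|U|$ is then
close to $1$, where we make the link constant and equal to $p$.

\begin{proof}
For (a), use (I) and $p=1/4$. For (b), use (II) and $p=\beta$. Take $(u,v)$ from
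Lemma~\ref{lem:gadget}, and set
\[
R=\lambda^{2K},\qquad \gamma=\frac1{4B^2R^2},\qquad M=4B+\frac4\gamma,\qquad
\delta=\frac1{2MBRN},\qquad \xi=\frac\delta R\,(u,v).
\]
Each of $R$, $1/\gamma$, $M$ and $1/\delta$ is $2^{O(K)}$. We have
$\delta/R\le|\xi_j|\le\delta\le\min\{1/B,1/N\}$. Thus \eqref{eq:G} applies, and the
assumptions of Lemma~\ref{lem:hiding} hold with $K'=K$.

\emph{The two linear forms.} Define
\[
U=G'(S_1)+M\big(G(S_1)+G(S_2)\big),\qquad V=\frac{G'(S_2)}{2BR}.
\]
On a central observation, the second term of $U$ is at most
$MB\delta^2\le\delta/(2R)$. Hence $\sign U=\sign\xi_1$, $\sign V=\sign\xi_2$, and
\[
\frac\delta{2R}\le|U|\le2B\delta,\qquad
\frac\delta{2BR^2}\le|V|\le\frac\delta{2R},\qquad\text{so that}\qquad
\gamma\le\frac{|V|}{|U|}\le1 .
\]
On a non-central observation, $U\ge M/4-B=1/\gamma$ and $|V|\le1/2$. The ratio
$s_1=(U+V)/|U|$ therefore satisfies
\begin{equation}
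\label{eq:cases}
\begin{aligned}
\chi\,s_1&\ge1+\gamma&&\text{on central observations with }\chi=\pm1,\\
|s_1|&\le1-\gamma&&\text{on central observations with }\chi=0,\\
|s_1-1|&\le\gamma/2&&\text{on non-central observations.}
\end{aligned}
\end{equation}
Let $F_1$ be the odd continuous function that equals $0$ on $[0,1-\gamma]$, $p$ on
$[1-\gamma/2,1+\gamma/2]$ and $1$ on $[1+\gamma,\infty)$, and is linear in between.
It is non-decreasing and $(2/\gamma)$-Lipschitz. By \eqref{eq:cases},
$m_\sigma=F_1(s_1)$.

\emph{Membership in the model.} Let $C_0=2R/\delta$, so that $|C_0U|\ge1$ always,
and let $C_1=2^r/\gamma$. By ($*$), there are vectors $\theta^*$ and $\vartheta$ of
norm $2^{O(K)}$ with
\[
\ip{\theta^*}{z}=C_1\big(C_0(U+V)\big)^r,\qquad \ip{\vartheta}{z}=(C_0U)^l .
\]
Take $\Sigma=\vartheta\vartheta^\top$. Then $q\ge1$ and $\Delta=|C_0U|^r$, so
$s=C_1s_1^r$. Because $r$ is odd, $s$ determines $s_1$. Thus $m_\sigma=F(s)$ for the
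odd non-decreasing link $F(s)=F_1\big((s/C_1)^{1/r}\big)$, which does not depend on
$\sigma$. The function $F_1$ is constant on $[-\frac12,\frac12]$, and outside this
interval $ds_1/ds\le2^{r-1}/C_1=\gamma/2$. Hence $F$ is $1$-Lipschitz.

The dimension and both norms are $2^{O(K)}$. Choose $K=\lfloor c'\log\kappa\rfloor$
with $c'>0$ small enough. Then the distribution with ideal labels belongs to
$\sP_\alpha(d,\kappa)$ for every $\sigma$.

\emph{Conclusion.} Apply Lemma~\ref{lem:hiding} and \eqref{eq:pi}. In case (a),
$Q=2^{K^2/4}$, and with probability at least $1/2$ the excess error is at least
\[
\pi\,\frac{1-2p}2-\frac1Q-2N^{-1/4}\ge\frac1{40k}.
\]
In case (b), $Q\ge2^{K^{3/2}/4}$. The Bayes error is at most
$\beta/2+\beta/12+o(1)\le\beta$. With probability at least $1/2$, the error of the
output is at least $(1-\beta)/2-1/Q>1/2-\beta$.
\end{proof}

\begin{corollary}[Dichotomy]
\label{cor:dichotomy}
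As the integer $\kappa$ grows, the least SQ complexity of achieving excess ranking
error $1/\kappa$ on $\sP_\alpha(\kappa,\kappa)$ is $\kappa^{O(1)}$ if the numerator
of $\alpha$ is even, and $\kappa^{\Theta(\log\kappa)}$ if it is odd.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{th:upper} with Theorem~\ref{th:lower}(a).
\end{proof}

\paragraph{Four annotators suffice.}
Let $\alpha=1$. Consider two annotators with the reward gaps
$U+V\pm(1-\frac34\gamma)U$, each chosen with probability $p/2$. Add two with the
gaps $U+V\pm(1+\frac34\gamma)U$, each chosen with probability $(1-p)/2$. Each
annotator reports the sign of a linear function of $z$. By \eqref{eq:cases}, the
mean label is $F_1(s_1)$. The lower bounds thus hold for four noiseless annotators
placed symmetrically on a line through their mean reward.

\paragraph{Implication for surrogate losses.}
Consider any model with $n$ parameters and any per-example loss whose partial
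derivatives are bounded by $L$. Training for $T$ steps with population gradients
that are accurate to $\tau$ in each coordinate is an SQ algorithm of complexity
$\max\{nT,L/\tau\}$. Suppose that these quantities are polynomial in $d$ and
$\kappa$. By Theorem~\ref{th:lower}(b), such training cannot guarantee error $49\%$
on all distributions in $\sP_1(d,\kappa)$ with best-in-class error at most $1\%$.
This covers margin-shifted losses, heavy-tailed losses, and losses with a learned
scale.

\subsection{Necessity of a Margin for Gaussian Annotators}

The link in Theorem~\ref{th:lower} has flat pieces. For the Gaussian link, the same
encoding shows that a power of $\kappa$ is unavoidable.

\begin{theorem}[Gaussian annotators]
\label{th:gaussian}
For every $\beta\in(0,1/4]$ there is $c>0$ such that the following holds for all
sufficiently large $d$ and $\kappa=d^{\sqrt{\log d}}$. No SQ algorithm of complexity
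$\kappa^c$ achieves error at most $1/2-\beta$ on all $\sD\in\sP_1(d,\kappa)$ with
$F(s)=\erf(s/\sqrt2)$ and $\sR^*(\sH)\le\beta$.
\end{theorem}

\begin{proof}
Use (II), with $p=0$ and $\delta=N^{-K}=Q^{-4}$. Let $\xi_1=\xi_2$ be uniform on
$[-\delta,-\delta/2]\cup[\delta/2,\delta]$. Then $\chi=\pm1$ has mean zero, so the
assumptions of Lemma~\ref{lem:hiding} hold with $K'=1$. Since $B=2^{O(K)}$ and
$Q=2^{\Theta(K^{3/2})}$, we have $Q\ge8B$ for large $K$. In particular, \eqref{eq:G}
applies. By ($*$), there are vectors of norm $Q^{O(1)}$ with
\[
\ip{\theta^*}{z}=4\delta^{-2}\,G'(S_1),\qquad
\ip{\vartheta}{z}=4\delta^{-5/2}\big(G(S_1)+G(S_2)\big)\ge1 .
\]
Take $\Sigma=\vartheta\vartheta^\top$, so that
$s=\sqrt\delta\,G'(S_1)/(G(S_1)+G(S_2))$. By \eqref{eq:G}, we have
$\chi s\ge1/(2B\sqrt\delta)$ on central observations and $|s|\le4B\sqrt\delta$ on
the others. The link satisfies $|F(s)|\le|s|$, and $1-F(s)\le1/s$ for $s>0$. Hence
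\[
|F(s)-m_\sigma|\le4B\sqrt\delta=4B/Q^2\le1/(2Q).
\]
By Lemma~\ref{lem:hiding}, for some $\sigma$ the Bayes error is at most
$\beta/12+o(1)$, while the output has error at least $1/2-1/Q$ with probability at
least $1/2$. Finally, take $K=\lfloor c'\log d\rfloor$ with $c'>0$ small enough.
Then the dimension is at most $d$, both $\|\theta^*\|$ and $\|\Sigma\|$ are at most
$\kappa$, and $Q\ge\kappa^c$ for some $c>0$.
\end{proof}

Here $\log\kappa=\log^{3/2}d$, while $\kappa^c$ is superpolynomial in $d$. Empirical
minimization of the ranking error needs only $O(d/\e^2)$ examples, whatever the
value of $\kappa$. For Gaussian annotators, a margin is thus unnecessary
statistically, but necessary for efficient SQ learning.

\section{Conclusion}
\label{sec:conclusion}

A structure-aware learner can be consistent without being given the semantic
distance, and the cost depends on the form of that distance. It is polynomial for
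the cosine distance. For the Euclidean distance it is quasi-polynomial, and this is
optimal in the SQ model up to the constant in the exponent. The parity of the
numerator decides between these two behaviors for every rational exponent.

Our algorithms concern rewards that are linear in fixed features, and our lower
bounds concern SQ algorithms. For the Gaussian link itself, we leave a gap between
$\kappa^{\Omega(1)}$ and $\kappa^{O(\log\kappa)}$. Closing this gap, treating
irrational exponents, and deriving the lower bounds from a standard cryptographic
assumption remain open.

\end{document}
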